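# High-Order Langevin Dynamics with Polynomial Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-order Langevin algorithms discretize a diffusion in which the noise reaches the position through a chain of $P-1$ auxiliary variables. Polynomial potentials suit these algorithms, because the force can be integrated exactly. However, the existing theory needs a bounded Hessian, and so covers only quadratic polynomials. We determine the convergence rate of the $P$-th order Langevin dynamics for polynomials of degree $q\ge4$. Let $\alpha=(P-2)(1-2/q)$. For every $P\ge4$, every friction, and almost every convex polynomial in any dimension, the total variation and Wasserstein distances to the target at time $t$ are $\exp(-\Theta(t^{1/\alpha}))$. For these potentials, convergence is exponential if and only if $P=3$ or $P=q=4$. The upper bound needs no convexity. We also show that a position-dependent friction restores exponential convergence at every order.

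## 1. Introduction

*Langevin algorithms* sample from a density proportional to $e^{-U(\theta)}$ on $\mathbb R^d$ by simulating a diffusion that preserves it. The basic example is the *overdamped* dynamics $d\theta=-\nabla U(\theta)dt+\sqrt2\,dB_t$ [Dal17]. The *underdamped*, or second-order, dynamics moves the noise to a velocity variable. Its paths are smoother and can be discretized more accurately [CCBJ18]. It converges exponentially fast for confining polynomial potentials of any degree [MSH02, HN04], and for convex ones a sharp rate in relative entropy is now known [Lu26].

A *third-order* dynamics was proposed for sampling in [MMW+21]. Dang, Gürbüzbalaban, Islam, Yao and Zhu [DGI+25] built algorithms on the *$P$-th order* dynamics, for any $P\ge3$:

$$
\begin{aligned}
d\theta&=v_1\,dt,\\
dv_1&=(-\nabla U(\theta)+\gamma v_2)\,dt,\\
dv_j&=\gamma(v_{j+1}-v_{j-1})\,dt,\qquad 2\le j\le P-2,\\
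dv_{P-1}&=-\gamma(v_{P-2}+v_{P-1})\,dt+\sqrt{2\gamma}\,dB_t .
\end{aligned}\tag{1.1}
$$

Their analysis rests on a contraction theorem of Monmarché [Mon23], which assumes $mI_d\le\nabla^2U\le LI_d$. The later works [MZLL25, WWW26] make the same assumption. The ergodicity theorem of [DN23] for generalized Langevin equations likewise requires quadratic confinement when no friction acts directly on the velocity.

The algorithms of [DGI+25] replace $\nabla U$ by a Taylor polynomial, and Remark 2.4 there singles out polynomial potentials, for which this step is exact. But a polynomial with bounded Hessian has degree at most two. This leads to our question: *how fast does (1.1) converge for the other polynomials?* Since a higher degree gives lighter tails, one might expect faster convergence. Table 1 shows that the opposite happens.

| References | Dynamics | Potential $U$ | Distance at time $t$ |
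|---|---|---|---|
| [MSH02, HN04] | $P=2$ | confining polynomial | $\le Ce^{-ct}$ |
| [Mon23, DGI+25] | $P\ge3$, large $\gamma$ | $mI_d\le\nabla^2U\le LI_d$ | $\le Ce^{-ct}$ |
| Theorem 2.4 | $P\ge3$, any $\gamma$ | positive leading form | $\le C\exp(-ct^{\min\{1,1/\alpha\}})$ |
| Theorem 2.8 | $P\ge3$, any $\gamma$ | almost every convex polynomial | $\ge\exp(-Ct^{1/\alpha})$ |
| Theorem 2.13 | $P\ge3$, $\gamma=\gamma(\theta)$ | positive leading form | $\le Ce^{-ct}$ |

*Table 1. Convergence rates. In the last three rows, $U$ is a polynomial of degree $q\ge4$ and $\alpha=(P-2)(1-2/q)$.*

The closest earlier work concerns heat conduction. Hairer and Mattingly [HM09] showed that fast oscillations block the flow of energy along a chain of pinned oscillators. They predicted, by a formal calculation, when the spectral gap is lost, and proved its loss in part of that range. The mechanism here is theirs, and $\alpha$ is the exponent that their calculation suggests. Upper and lower bounds on relaxation were later obtained for two oscillators [Hai09] and for three or four rotors [CP17]. In all these models the fast motion has one degree of freedom and is therefore periodic. In (1.1) it is a Hamiltonian flow with $d$ degrees of freedom, which in general is not integrable.

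We make three contributions.

- We prove an upper bound for every polynomial with positive leading form. The proof uses no information about the fast flow.
- We prove a matching lower bound for $P\ge4$. It holds for the law of $\theta(t)$ alone, from every starting point and at every time $t\ge1$. Convexity replaces integrability: it generically forces a linearly stable periodic orbit, and we show that the diffusion is trapped near that orbit. Starting at distance $\ell$ along the orbit then costs a burn-in of order $\ell^{(P-2)(q-2)}$.
- We show that a friction growing like $|\theta|^{q/2-1}$ removes the slowdown, while preserving the target and the smoothness of the paths.

Section 2 states the conditions. Sections 2.1, 2.2 and 2.3 treat the three results in turn, and Section 3 concludes. The technical lemmas are proved in the appendices.

## 2. Main Results

Fix $P\ge3$ and $\gamma>0$, and put $n=P-1$. Write $x=(\theta,v)=(\theta,v_1,\dots,v_n)$. Let $\nabla_0$ and $\nabla_j$ be the gradients in $\theta$ and $v_j$. Set

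$$H(x)=U(\theta)+\tfrac12|v|^2,\qquad \mu(dx)\propto e^{-H(x)}dx,$$

and let $\bar\mu$ be the $\theta$-marginal of $\mu$. The semigroup of (1.1) is denoted by $S_t$. Its generator is $\mathcal L=\mathcal X+\gamma\mathcal O$, where

$$
\mathcal X=v_1\cdot\nabla_0-\nabla U\cdot\nabla_1+\gamma\sum_{j=1}^{n-1}(v_{j+1}\cdot\nabla_j-v_j\cdot\nabla_{j+1}),\qquad 
\mathcal O=\Delta_n-v_n\cdot\nabla_n .
$$

The field $\mathcal X$ is divergence free and $\mathcal XH=0$. Hence the formal adjoint of $\mathcal L$ in $L^2(\mu)$ is $\mathcal L^*=-\mathcal X+\gamma\mathcal O$.

Positive constants $c,C$ may depend on $U,d,P,\gamma$, and $C_x$ may also depend on the starting point $x$. We write $\langle\theta\rangle=(1+|\theta|^2)^{1/2}$. We fix a smooth function $\eta:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$.

**Condition A1.** $U$ is a polynomial of even degree $q\ge4$. Its leading form $U_q$, the homogeneous part of degree $q$, is positive on $\mathbb R^d\setminus\{0\}$.

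After adding a constant we may assume $U\ge1$. Condition A1 gives

$$
c\langle\theta\rangle^q\le U\le C\langle\theta\rangle^q,\quad 
\theta\cdot\nabla U\ge c\langle\theta\rangle^q-C,\quad 
|\nabla U|\le C\langle\theta\rangle^{q-1},\quad 
\|\nabla^2U\|\le C\langle\theta\rangle^{q-2}.\tag{2.1}
$$

Throughout,

$$\delta=1-2/q,\qquad \alpha=(P-2)\delta .$$

Thus $\alpha<1$ if $P=3$, $\alpha=1$ if $P=q=4$, and $\alpha>1$ otherwise.

The lower bound needs a non-resonance condition. Let $\mathsf c$ solve $\mathsf c''+\kappa\,\mathsf c^{q-1}=0$ with $\mathsf c(0)=1$ and $\mathsf c'(0)=0$, where $\kappa>0$ is chosen to make the minimal period $2\pi$. Then $\mathsf g=\kappa\,\mathsf c^{q-2}$ is even and $\pi$-periodic. Let $M_\lambda$ be the monodromy matrix over $[0,\pi]$ of Hill's equation

$$y''+\lambda\,\mathsf g\,y=0.\tag{2.2}$$

Lemma A.1 shows that $|\operatorname{tr}M_\lambda|<2$ for $0<\lambda<1$. For such $\lambda$, define $\varrho(\lambda)\in(0,1)$ by $\operatorname{tr}M_\lambda=2\cos(\pi\varrho(\lambda))$.

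**Condition A2.** There is a unit vector $e$, with $\nabla U_q(e)$ parallel to $e$, that has the following properties. With $E_0=U_q(e)$, the eigenvalues $\lambda_1,\dots,\lambda_{d-1}$ of $(qE_0)^{-1}\nabla^2U_q(e)$ on $e^\perp$ lie in $(0,1)$. The numbers $1,\varrho(\lambda_1),\dots,\varrho(\lambda_{d-1})$ are linearly independent over $\mathbb Q$.

Condition A2 is empty when $d=1$. Neither condition restricts the lower-order terms of $U$. The convex polynomials have nonempty interior among polynomials of degree at most $q$, and the next result covers almost all of them.

**Proposition 2.1.** *For every $d\ge1$ and even $q\ge4$, Lebesgue-almost every convex polynomial of degree $q$ satisfies Conditions A1 and A2.*

**Example 2.2.** For $0<\lambda<1$, the potential

$$U(\theta)=\tfrac14(\theta_1^4+\theta_2^4)+\tfrac\lambda2\theta_1^2\theta_2^2+\tfrac12|\theta|^2$$

is strongly convex. With $e=(1,0)$ we have $\lambda_1=\lambda$. Since $\varrho$ is analytic and nonconstant, both conditions hold for all but countably many $\lambda$.

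We will use the following standard facts. They and Proposition 2.1 are proved in Appendix A.

**Lemma 2.3.** *Assume Condition A1. Then (1.1) does not explode and $\mu$ is invariant. For bounded continuous $f$, the function $u_t=S_tf$ is smooth for $t>0$, solves $\partial_tu=\mathcal Lu$, and satisfies*

$$\|u_s\|_{L^2(\mu)}^2-\|u_t\|_{L^2(\mu)}^2=2\gamma\int_s^t\|\nabla_nu_r\|_{L^2(\mu)}^2\,dr,\qquad 0\le s\le t.\tag{2.3}$$

*Moreover, if $\mathbb B_x$ is the unit ball centered at $x$, then*

$$|u_t(x)|\le C_x\int_{t-1}^{t+1}\int_{\mathbb B_x}|u_s|\,d\mu\,ds,\qquad t\ge1,\tag{2.4}$$

*with $C_x$ independent of $f$ and $t$.*

### 2.1. Upper Bound

#### 2.1.1. Convergence rate

**Theorem 2.4.** *Assume Condition A1 and let $\bar\alpha=\max\{1,\alpha\}$. If $x(0)=x$, then for all $t\ge1$,*

$$\operatorname{TV}(\operatorname{Law}(x(t)),\mu)+\operatorname{Wass}_2(\operatorname{Law}(x(t)),\mu)\le C_x\exp(-ct^{1/\bar\alpha}).$$

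*If $x(0)\sim\nu$, then*

$$\operatorname{TV}(\operatorname{Law}(x(t)),\mu)\le C\,\|d\nu/d\mu\|_{L^2(\mu)}\exp(-ct^{1/\bar\alpha}).$$

**Remark 2.5.** The exponent has a heuristic explanation, which the proofs do not use. At energy $E$, the pair $(\theta,v_1)$ oscillates with frequency of order $E^{\delta/2}$. Each of the $P-2$ links from $v_1$ to $v_n$ divides the amplitude by this frequency. Energy is therefore lost at rate $E^{1-\alpha}$, and cooling takes time $E^\alpha$. At time $t$, the energies above $t^{1/\alpha}$ have not yet equilibrated, and they carry mass about $\exp(-t^{1/\alpha})$.

#### 2.1.2. Proofs

Define

$$\mathcal E(g)=\int H^{-\alpha}\Big(H^{-\delta}|\nabla_0g|^2+\sum_{j=1}^n|\nabla_jg|^2\Big)d\mu .$$

We need two lemmas, proved in Appendix B. The first bounds $\mathcal E$ by the dissipation in (2.3). It combines the graded weights of [Hér07, Vil09] with weights that depend on the energy, as in [CGMZ19].

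**Lemma 2.6.** *Every smooth solution of $\partial_tu=\mathcal Lu$ on $(0,3)\times\mathbb R^{Pd}$ satisfies*

$$\int_1^2\mathcal E(u_t)\,dt\le C\int_0^3\|\nabla_nu_t\|^2_{L^2(\mu)}\,dt.$$

**Lemma 2.7.** *For every bounded smooth $g$ there is a number $m_g$, with $|m_g|\le\|g\|_\infty$, such that $\int H^{1-\alpha}(g-m_g)^2d\mu\le C\mathcal E(g)$.*

*Proof of Theorem 2.4.* Let $f$ be continuous with $|f|\le1$. Put $u_t=S_tf$ and $\mathcal V(t)=\operatorname{Var}_\mu(u_t)$. By (2.3), $\mathcal V$ is nonincreasing, and Lemma 2.6 gives

$$\int_{t+1}^{t+2}\mathcal E(u_s)\,ds\le C\big(\mathcal V(t)-\mathcal V(t+3)\big).\tag{2.5}$$

If $\alpha\le1$, Lemma 2.7 gives $\mathcal V(t+3)\le\mathcal V(s)\le C\mathcal E(u_s)$ for $s\in[t+1,t+2]$. By (2.5), $\mathcal V$ decays exponentially.

If $\alpha>1$, we argue as for a weak Poincaré inequality [RW01]. Let $R\ge1$ and $\varepsilon_R=4\mu(H>R)\le Ce^{-R/2}$. Splitting at $H=R$ and using Lemma 2.7,

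$$\mathcal V(s)\le\int(u_s-m_{u_s})^2d\mu\le CR^{\alpha-1}\mathcal E(u_s)+\varepsilon_R .$$

Together with (2.5), this yields

$$\mathcal V(t+3)-\varepsilon_R\le(1+cR^{1-\alpha})^{-1}\big(\mathcal V(t)-\varepsilon_R\big).$$

Iterating gives $\mathcal V(t)\le C\exp(-ctR^{1-\alpha})+Ce^{-R/2}$, and we take $R=t^{1/\alpha}$. In both cases,

$$\mathcal V(t)\le C\exp(-ct^{1/\bar\alpha}).$$

The bound for the initial law $\nu$ follows by Cauchy–Schwarz. The total variation bound from a point follows by applying (2.4) to $f-\mu(f)$.

Finally, apply (2.4) to $\min\{|\cdot|^4,R\}$, use the invariance of $\mu$, and let $R\to\infty$. This shows $\sup_{t\ge1}\mathbb E|x(t)|^4\le C_x$. A maximal coupling and Cauchy–Schwarz then give $\operatorname{Wass}_2^2\le C_x\operatorname{TV}^{1/2}$. ∎

### 2.2. Lower Bound

#### 2.2.1. Optimality of the rate

Let $\nu_\ell$ be the probability measure proportional to $(1-|\theta-\ell e|)_+\,\mu(dx)$. Under $\nu_\ell$, the position is within distance one of $\ell e$ and $v$ is standard Gaussian.

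**Theorem 2.8.** *Assume Conditions A1 and A2.*

*(a) For every starting point $x$ and all $t\ge1$,*

$$\min\big\{\operatorname{TV}(\operatorname{Law}(\theta(t)),\bar\mu),\ \operatorname{Wass}_2(\operatorname{Law}(\theta(t)),\bar\mu)\big\}\ge\exp(-C_xt^{1/\alpha}).$$

*(b) If $x(0)\sim\nu_\ell$ and $\ell$ is large, then $\operatorname{TV}(\operatorname{Law}(x(t)),\mu)\ge\frac12$ for all $t\le c\,\ell^{(P-2)(q-2)}$. If $P\ge4$, this distance is at most $\frac14$ for all $t\ge C\ell^{(P-2)(q-2)}$.*

**Remark 2.9.** For $P\ge4$, Theorems 2.4 and 2.8 show that the time needed to reach accuracy $\varepsilon$ is $\Theta(\log^\alpha(1/\varepsilon))$. In Example 2.2, the distance is $\exp(-\Theta(t^{2/(P-2)}))$.

Part (b) also has a consequence for $P=3$. Since $\operatorname{KL}(\nu_\ell\|\mu)\le C\ell^q$, Pinsker's inequality rules out an estimate

$$\operatorname{KL}(\operatorname{Law}(x(t))\|\mu)\le Ce^{-ct}\operatorname{KL}(\operatorname{Law}(x(0))\|\mu)$$

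valid for all initial laws, for every $P\ge3$. For $P=2$, such an estimate does hold in Example 2.2 [Lu26].

#### 2.2.2. Derivation of the slow variables

We first rescale the region where $H$ is of order $\ell^q$. Put

$$\sigma=1/\ell,\qquad k=q/2-1,\qquad \epsilon=\gamma\sigma^k,\qquad \tau=\epsilon^{n-1},\qquad r=\sigma^{1/3}.$$

Then $k\ge1$ is an integer and $\tau^2=\gamma^{2n-2}\ell^{-q\alpha}$. The new variables are

$$X=\sigma\theta,\qquad V=\sigma^{q/2}v_1,\qquad Y_2=\sigma^{q/2}(v_2+\gamma\theta),\qquad Y_j=\sigma^{q/2}v_j\quad(3\le j\le n).$$

Write $\partial_j=\nabla_{Y_j}$, so that $\nabla_n=\sigma^{q/2}\partial_n$. The rescaled energy is

$$\hat H=\sigma^qH=\sigma^qU(X/\sigma)+\tfrac12|V|^2+\tfrac12|Y_2-\epsilon X|^2+\tfrac12\sum_{j\ge3}|Y_j|^2.\tag{2.6}$$

It is a polynomial in $(\sigma,X,V,Y)$. At $\sigma=0$ it equals $h+\frac12|Y|^2$, where $h=U_q(X)+\frac12|V|^2$.

Introduce the Poisson bracket

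$$\{F,G\}=\nabla_XF\cdot\nabla_VG-\nabla_VF\cdot\nabla_XG+\epsilon\sum_{j=2}^{n-1}(\partial_jF\cdot\partial_{j+1}G-\partial_{j+1}F\cdot\partial_jG).$$

Applying both sides to $X$, $V$ and $Y_j$ shows that $\sigma^k\mathcal X=\{\cdot,\hat H\}$. Hence

$$\mathcal M:=\sigma^k\mathcal L=\{\cdot,\hat H\}+\epsilon\big(\sigma^q\partial_n-(\partial_n\hat H)\big)\cdot\partial_n.\tag{2.7}$$

At $\sigma=0$ only the Hamiltonian flow of $h$ remains. This flow has a family of periodic orbits along the line $\mathbb Re$. The next lemma gives coordinates near them.

**Lemma 2.10.** *There are an open interval $\mathcal I$, a number $r_0>0$, and smooth canonical coordinates*

$$(\phi,I,\zeta)\in(\mathbb R/2\pi\mathbb Z)\times\mathcal I\times\{\zeta\in(\mathbb R^2)^{d-1}:|\zeta|<r_0\}$$

*on an open subset of $(X,V)$-space, in which*

$$h=h_0(I)+\tfrac12\Omega(I)\sum_{i=1}^{d-1}\varrho_i|\zeta_i|^2+O(|\zeta|^3).$$

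*Here $\Omega=h_0'>0$ and $\varrho_i=\pm\varrho(\lambda_i)$. The point $(e,0)$ has $\zeta=0$ and $I=I_0$ for some $I_0\in\mathcal I$, and $h_0(I_0)=E_0$.*

The action $I$ labels the orbit, and $J=\frac12|\zeta|^2$ measures the distance from the family. Both can be corrected so that they change only on the time scale $\ell^{q\alpha}$. Fix $s_0>0$ such that $[I_0-3s_0,I_0+3s_0]\subset\mathcal I$ and $h_0\ge\frac34E_0$ on this interval. Let

$$\mathcal G=\{|I-I_0|\le3s_0,\ \ |\zeta|\le3r,\ \ \hat H\le11E_0\}.$$

**Lemma 2.11.** *For large $\ell$ there are smooth functions $\tilde I,\tilde J$ such that, on $\mathcal G$,*

$$
\begin{gathered}
|\tilde I-I|\le Cr,\qquad|\tilde J-J|\le Cr^3,\qquad|\nabla_n\tilde I|+|\nabla_n\tilde J|\le C\sigma^{q/2}\tau,\\
|\mathcal L\tilde I|\le C\tau^2,\qquad|\mathcal L\tilde J|\le C\tau^2r^2 .
\end{gathered}
$$

*The constant $C$ does not depend on $\ell$.*

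The factor $r^2$ in the last bound is what gives the exact exponent when $d\ge2$. It says that leaving the thin tube $\mathcal G$ sideways is no faster than cooling along it. Both lemmas are proved in Appendix C. When $d=1$ there is no $\zeta$, and $J=\tilde J=0$.

#### 2.2.3. Proofs

**Proposition 2.12.** *For large $\ell$ there is $\Psi\in C_c^\infty(\mathbb R^{Pd};[0,1])$ such that*

1. *$\Psi=1$ where $|\theta-\ell e|\le1$ and $|v|\le\ell$;*
2. *$\Psi=0$ where $H\le E_0\ell^q/2$;*
3. *$|\mathcal L\Psi|\le C\ell^{-q\alpha}+C\,\mathbf 1_{\{H\ge5E_0\ell^q\}}$.*

*Proof.* On $\mathcal G$, set

$$\psi=\eta\Big(\frac{\tilde I-I_0}{s_0}\Big)\,\eta\Big(\frac{\tilde J}{r^2}\Big),\qquad \Psi=\psi\;\eta\Big(\frac{\hat H}{5E_0}\Big).$$

By Lemma 2.11, $\Psi$ vanishes near the boundary of $\mathcal G$, so we may extend it by zero.

At the points in (1), we have $|X-e|\le\sigma$ and $|V|\le\sigma$. Hence $|I-I_0|+|\zeta|\le C\sigma$, while $\hat H=E_0+o(1)$. This proves (1). On $\mathcal G$ we have $\hat H\ge h-C\sigma>E_0/2$, which proves (2).

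The chain rule and Lemma 2.11 give

$$|\mathcal L\psi|\le C\tau^2+C\sigma^q\tau^2r^{-4}\le C\tau^2,\qquad|\nabla_n\psi|\le C.$$

The last factor of $\Psi$ is annihilated by $\mathcal X$. Its images under $\nabla_n$ and $\mathcal O$ are bounded uniformly in $\ell$, and they vanish where $\hat H<5E_0$. This proves (3). ∎

*Proof of Theorem 2.8.* Let $f=(1-|\theta-\ell e|)_+$. For large $\ell$ we have $\mu(f)\ge\exp(-2E_0\ell^q)$ and $\mu(H\ge5E_0\ell^q)\le C\exp(-\frac52E_0\ell^q)$. Therefore the right side of Proposition 2.12(3) has integral at most $C\ell^{-q\alpha}$ against any probability measure bounded by $\mu/\mu(f)$. Also $\nu_\ell(|v|>\ell)\le C\ell^{-q\alpha}$.

**Step 1: part (b).** Let $x(0)\sim\nu_\ell$. By invariance, $\operatorname{Law}(x(t))\le\mu/\mu(f)$. Dynkin's formula gives

$$\mathbb P\big(H(x(t))\le E_0\ell^q/2\big)\le1-\mathbb E\Psi(x(t))\le C(1+t)\ell^{-q\alpha}.$$

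The $\mu$-measure of the same event tends to one as $\ell\to\infty$. Since $q\alpha=(P-2)(q-2)$, the first claim follows. The second follows from Theorem 2.4, because $d\nu_\ell/d\mu\le\exp(2E_0\ell^q)$ and $\bar\alpha=\alpha$ for $P\ge4$.

**Step 2: the dual estimate.** Let $\flat$ be the map that fixes $\theta$ and sends $v_j$ to $(-1)^jv_j$. It preserves $H$ and $\mathcal O$ and reverses $\mathcal X$. Thus $\Psi^\flat=\Psi\circ\flat$ satisfies Proposition 2.12 with $\mathcal L^*$ in place of $\mathcal L$.

The function $p_t=S_tf/\mu(f)$ is a probability density with respect to $\mu$, and $p_t\le1/\mu(f)$. Since $\Psi^\flat$ has compact support,

$$\frac d{dt}\int\Psi^\flat p_t\,d\mu=\int p_t\,\mathcal L^*\Psi^\flat\,d\mu\ge-C\ell^{-q\alpha}.$$

For large $\ell$, $\Psi^\flat$ vanishes on $\mathbb B_x$. Hence

$$\int_{\mathbb B_x}p_t\,d\mu\le1-\int\Psi^\flat p_t\,d\mu\le C(1+t)\ell^{-q\alpha}.$$

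**Step 3: part (a).** By (2.4) and Step 2, $p_t(x)\le C_xt\,\ell^{-q\alpha}$ for $t\ge1$. Choose $\ell$ by $\ell^{q\alpha}=K_xt$, where $K_x\ge2C_x$ is so large that the preceding steps apply for all $t\ge1$. Then $p_t(x)\le\frac12$, and so

$$\mu(f)-S_tf(x)\ge\tfrac12\mu(f)\ge\tfrac12\exp\big(-2E_0(K_xt)^{1/\alpha}\big).$$

The function $f$ depends only on $\theta$, takes values in $[0,1]$, and is $1$-Lipschitz. The left side is therefore a lower bound for both distances. ∎

### 2.3. Position-Dependent Friction

Theorem 2.8 holds for every constant $\gamma$, so tuning the friction cannot remove the slowdown. Instead we let $\gamma$ grow with the frequency of the oscillation. Generalized Langevin equations with position-dependent coefficients are studied in [LS18].

**Theorem 2.13.** *Assume Condition A1, and replace $\gamma$ everywhere in (1.1) by $\gamma(\theta)=\gamma_0\langle\theta\rangle^{q/2-1}$. If $\gamma_0$ is large enough, then $\mu$ is invariant, the paths of $\theta$ are of class $C^{P-1}$, and*

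$$\operatorname{TV}(\operatorname{Law}(x(t)),\mu)\le CH(x)e^{-ct}$$

*for every starting point $x$ and all $t\ge0$.*

In particular, the burn-in from distance $\ell$ becomes $O(\log\ell)$.

*Proof.* Write the drift of $v$ as $-(\nabla U,0,\dots,0)-\gamma(\theta)(B_{\rm sim}\otimes I_d)v$. The eigenvalues of the $n\times n$ matrix $B_{\rm sim}$ have positive real parts [DGI+25, Appendix A]. Hence there is a positive definite $Q$ with $QB_{\rm sim}+B_{\rm sim}^\top Q=I_n$. The sum $s=v_1+\dots+v_n$ has drift $-\nabla U-\gamma(\theta)v_1$. Define

$$\Phi=K\,v^\top(Q\otimes I_d)v+\gamma(\theta)\,\theta\cdot s+\frac{\gamma_0^2}q\langle\theta\rangle^q .$$

By Young's inequality, $\Phi$ is comparable to $H$ once $K$ exceeds a threshold that does not depend on $\gamma_0$.

In $\mathcal L\Phi$, the contributions $\mp\gamma(\theta)^2\theta\cdot v_1$ of the last two terms cancel. The Jacobian of $\gamma(\theta)\theta$ has norm at most $\frac q2\gamma(\theta)$. Therefore, with $C$ independent of $K$ and $\gamma_0$,

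$$\mathcal L\Phi\le\gamma(\theta)\Big[-\Big(\frac K2-C\Big)|v|^2-\theta\cdot\nabla U+CK\frac{|\nabla U|^2}{\gamma(\theta)^2}+CK\Big].$$

By (2.1), $|\nabla U|^2/\gamma(\theta)^2\le C\gamma_0^{-2}\langle\theta\rangle^q$. Choosing first $K$ and then $\gamma_0$ large, we get

$$\mathcal L\Phi\le\gamma(\theta)(C-c\Phi)\le C'-c'\Phi .$$

In particular, there is no explosion.

Hörmander's condition and the invariance of $\mu$ are checked exactly as in Lemma 2.3, and the former gives smooth transition densities. The process is also controllable. Indeed, since $\gamma(\theta)>0$, a smooth path $\theta(\cdot)$ determines $v_1,\dots,v_n$ and the control in turn, and $(\theta,\dot\theta,\dots,\theta^{(n)})$ is in bijection with the state. By the support theorem, every open set is reached from every point, at every positive time, with positive probability.

Continuous densities, this irreducibility and the drift inequality imply a total variation bound $C(1+\Phi(x))e^{-ct}$, by Harris' theorem [MSH02, Section 2].

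Finally, induction in (1.1) shows that $\theta,v_1,\dots,v_{n-j}$ are of class $C^j$ in time for $0\le j\le n$. ∎

## 3. Conclusion

For almost every convex polynomial of degree $q\ge4$, the Langevin dynamics of order $P\ge4$ converges like $\exp(-\Theta(t^{1/\alpha}))$, with $\alpha=(P-2)(1-2/q)$. Each added variable smooths the paths by one derivative and increases $\alpha$ by $1-2/q$. A friction of order $|\theta|^{q/2-1}$ keeps the smoothness and restores exponential convergence.

Our results concern continuous time, and we have not tracked the dependence of the constants on $d$. We have not proved the lower bound when Condition A2 fails, as it does for radial leading forms in dimension $d\ge2$.

## Appendix A. Supporting Results for Section 2

The stability of straight-line orbits in homogeneous potentials is classical [Yos87]. We include a short proof of the case we need.

**Lemma A.1.** *For $0<\lambda<1$ we have $|\operatorname{tr}M_\lambda|<2$. The function $\varrho$ is real analytic and nonconstant on $(0,1)$.*

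*Proof.* Let $y_1,y_2$ solve (2.2) with initial data $(y,y')=(1,0)$ and $(0,1)$. Since $\mathsf g$ is even and $\pi$-periodic, the half-period identities [MW66, Chapter 1] give

$$\operatorname{tr}M_\lambda=-2+4y_1(\tfrac\pi2)\,y_2'(\tfrac\pi2)=2+4y_1'(\tfrac\pi2)\,y_2(\tfrac\pi2).\tag{A.1}$$

The function $\mathsf c$ solves (2.2) with parameter $1$. It is positive on $[0,\pi/2)$ and vanishes at $\pi/2$. We have

$$(y_1'\mathsf c-y_1\mathsf c')'=(1-\lambda)\,\mathsf g\,y_1\mathsf c .$$

At a first zero $t_0\le\pi/2$ of $y_1$, this would give $y_1'(t_0)\mathsf c(t_0)>0$, which is impossible. Thus $y_1>0$ on $[0,\pi/2]$. It follows that $y_1'(\pi/2)<0$, and that $y_2(t)=y_1(t)\int_0^ty_1^{-2}>0$ on $(0,\pi/2]$.

Next, $z=-\mathsf c'$ solves (2.2) with parameter $q-1$. It is positive on $(0,\pi/2]$, and $z(0)=z'(\pi/2)=0$. Integrating

$$(y_2'z-y_2z')'=(q-1-\lambda)\,\mathsf g\,y_2z$$

gives $y_2'(\pi/2)>0$. By (A.1), $|\operatorname{tr}M_\lambda|<2$.

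The trace is entire in $\lambda$, and equals $2$ at $\lambda=0$ and $-2$ at $\lambda=1$. This gives the claims about $\varrho$. ∎

*Proof of Proposition 2.1.* Let $\mathcal F$ be the space of forms of degree $q$. A convex polynomial has a convex leading form, so it suffices to treat almost every convex form.

The convex forms make up a convex cone, whose boundary is a null set. A form $F$ in its interior is the sum of a convex form and a positive multiple of $|\theta|^q$. Hence $F>0$ and $\nabla^2F>0$ away from the origin. This gives Condition A1 and settles $d=1$.

Let $d\ge2$, and let $e$ maximize $F$ on the unit sphere. Then $\nabla F(e)=qF(e)e$. The second-order condition for a maximum gives $\lambda_i\le1$, and $\nabla^2F(e)>0$ gives $\lambda_i>0$.

It remains to exclude the set $\mathcal N$ of vectors in $(0,1]^{d-1}$ for which some $\lambda_i=1$, or for which $1,\varrho(\lambda_1),\dots,\varrho(\lambda_{d-1})$ are rationally dependent. By Lemma A.1, each rational relation is the zero set of a nonzero analytic function. So $\mathcal N$ is null.

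Consider

$$\mathcal Z=\{(F,e)\in\mathcal F\times S^{d-1}:\ \nabla F(e)\text{ is parallel to }e\}.$$

This is a vector bundle over $S^{d-1}$ whose fibers have codimension $d-1$ in $\mathcal F$. Thus $\dim\mathcal Z=\dim\mathcal F$.

On each fiber, $F(e)$ and the symmetric matrix $\nabla^2F(e)|_{e^\perp}$ are independent linear coordinates. The symmetric matrices whose spectrum lies in a given null set form a null set. By Fubini's theorem, the pairs with $F(e)>0$ and $(\lambda_i)\in\mathcal N$ form a null subset of $\mathcal Z$. Its projection to $\mathcal F$ is null, because the projection is a smooth map between manifolds of equal dimension. ∎

*Proof of Lemma 2.3.* We have $\mathcal LH=\gamma(d-|v_n|^2)\le\gamma d$, so there is no explosion. Consequently $u$ is continuous and solves $\partial_tu=\mathcal Lu$ in the sense of distributions. Successive brackets of $\nabla_n$ with the drift produce $\nabla_{n-1},\dots,\nabla_0$. By Hörmander's theorem [Hör67], every distributional solution is smooth.

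Let $\eta_R=\eta(H/R)$. Then $\mathcal L^*\eta_R=\gamma\mathcal O\eta_R\to0$ in $L^1(\mu)$ as $R\to\infty$. Test the equations

$$\partial_tu=\mathcal Lu,\qquad\partial_t(u^2)=\mathcal L(u^2)-2\gamma|\nabla_nu|^2$$

against $\eta_R$, integrate in time, and let $R\to\infty$. This gives the invariance of $\mu$ and (2.3).

The solutions in $L^1((-1,1)\times\mathbb B_x)$ form a closed subspace, and all of them are smooth. By the closed graph theorem, restriction from this subspace to the continuous functions on a compact neighborhood of $(0,x)$ is bounded. A time translation gives (2.4). ∎

## Appendix B. Details of the Upper Bound

*Proof of Lemma 2.6.* We may assume that the right side is finite. Integrals $\iint$ and norms are taken over $(0,3)\times\mathbb R^{Pd}$ with respect to $dt\,d\mu$.

**Step 1: the weight.** For $R\ge1$, let

$$\rho=\eta(2t-3)\,\eta(H/R)\,H^{-\delta/4},\qquad w=\rho^2 .$$

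Then $w$ has compact support, $0\le w\le1$ and $\mathcal Xw=0$. Also $|\nabla_n\rho|\le C|v_n|/H\le C$. Using (2.1), we get for $1\le m\le2n+1$, uniformly in $R$,

$$w^2\|\nabla^2U\|\le C,\qquad|\partial_tw^m|\le Cw^{m-1},\qquad|\nabla_nw^m|\le Cw^{m-1/2}.\tag{B.1}$$

**Step 2: an identity.** Put $g_j=\nabla_ju$ and $f_j=(\partial_t-\mathcal L)g_j$. Differentiating the equation gives

$$f_0=-\nabla^2U\,g_1,\qquad f_1=g_0-\gamma g_2,\qquad f_j=\gamma\,(g_{j-1}-g_{\min\{j+1,n\}})\quad(2\le j\le n).$$

With the convention $w^0=1$, define the finite numbers

$$a_j=\|w^{n-j}g_j\|,\qquad b_j=\|w^{n-j+1/2}\nabla_ng_j\|,\qquad A=\max_{0\le j\le n}a_j .$$

By (B.1), $\|w^{n-j+1}f_j\|\le CA$ for every $j$. Integrating $(\partial_t-\mathcal L)(g_i\cdot g_j)$ against $w^m$ yields

$$\iint w^m(f_i\cdot g_j+g_i\cdot f_j)=\iint\Big[2\gamma w^m\nabla_ng_i:\nabla_ng_j-(\partial_tw^m)\,g_i\cdot g_j+\gamma\nabla_nw^m\cdot\nabla_n(g_i\cdot g_j)\Big].\tag{B.2}$$

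**Step 3: descent along the chain.** Take $i=j$ and $m=2(n-j)+1$ in (B.2). This gives $b_j^2\le C(Aa_j+a_jb_j)$, and hence $b_j^2\le CAa_j$.

Next let $j<n$, and put $A_{j+1}=\max_{i\ge j+1}a_i$. Take $i=j+1$ and $m=2(n-j)$ in (B.2). The term $f_{j+1}\cdot g_j$ contains a positive multiple of $|g_j|^2$. Bounding all other terms by Cauchy–Schwarz and (B.1),

$$a_j^2\le C\big(AA_{j+1}+b_jb_{j+1}+b_ja_{j+1}+a_jb_{j+1}\big)\le CA^{3/2}A_{j+1}^{1/2}.$$

If $A>0$, it follows that $A_j/A\le C(A_{j+1}/A)^{1/4}$. Since $A_0=A$ and $A_n=a_n$, iteration gives $A\le Ca_n$.

Now let $R\to\infty$. For $t\in[1,2]$, the weight $w^{2(n-j)}$ tends to $H^{-(n-j)\delta}$. This equals $H^{-\alpha-\delta}$ for $j=0$ and is at least $H^{-\alpha}$ for $j\ge1$. Fatou's lemma completes the proof. ∎

*Proof of Lemma 2.7.* Assume $\mathcal E(g)<\infty$, and let $D=x\cdot\nabla$. By (2.1), we have $DH\ge cH-C$, $|DH|\le CH$ and $|\theta|^2\le CH^{1-\delta}$. Hence $\int H^{-1-\alpha}|Dg|^2d\mu\le C\mathcal E(g)$.

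Apply the divergence theorem to $x\,g^2H^{-\alpha}e^{-H}$ on large balls. Since $g$ is bounded, the boundary terms vanish in the limit, and

$$\int g^2H^{-\alpha}\Big(DH+\alpha\frac{DH}H-Pd\Big)d\mu=2\int H^{-\alpha}g\,Dg\,d\mu .$$

The expression in parentheses is at least $cH$ outside a fixed ball $\mathbb B$. By Young's inequality,

$$\int H^{1-\alpha}g^2d\mu\le C\mathcal E(g)+C\int_{\mathbb B}g^2dx.$$

Apply this to $g-m_g$, where $m_g$ is the average of $g$ over $\mathbb B$, and use the Poincaré inequality on $\mathbb B$. ∎

## Appendix C. Details of the Lower Bound

*Proof of Lemma 2.10.* Use an orthonormal basis consisting of $e$ and the eigenvectors in Condition A2. Write $X=(X_0,\xi)$ and $V=(V_0,p)$. By homogeneity,

$$h=\tfrac12V_0^2+E_0X_0^q+\tfrac12\sum_i\big(p_i^2+qE_0\lambda_iX_0^{q-2}\xi_i^2\big)+O(|\xi|^3).$$

We make three canonical changes of variables.

First, take action–angle coordinates $(\phi,I)$ on $\{(X_0,V_0)\ne0\}$, with $\phi=0$ on the positive $X_0$-axis. Then $\frac12V_0^2+E_0X_0^q=h_0(I)$. With $\Omega=h_0'$, we have $X_0=a(I)\mathsf c(\phi)$, where the amplitude satisfies $qE_0a^{q-2}=\kappa\Omega^2$. Thus $qE_0X_0^{q-2}=\Omega^2\mathsf g(\phi)$.

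Second, keep $I$ and substitute

$$\xi=\Omega^{-1/2}\xi',\qquad p=\Omega^{1/2}p',\qquad\phi=\phi'-\frac{\Omega'(I)}{2\Omega(I)}\,\xi'\cdot p'.$$

This preserves the one-form $-\phi\,dI+p\cdot d\xi$. Dropping the primes on the variables,

$$h=h_0(I)+\Omega(I)\,h_2+O(|(\xi,p)|^3),\qquad h_2=\tfrac12\sum_i\big(p_i^2+\lambda_i\mathsf g(\phi)\xi_i^2\big).$$

Third, by Lemma A.1, $M_{\lambda_i}$ is conjugate in $SL_2(\mathbb R)$ to a rotation by $\pm\pi\varrho(\lambda_i)$. Floquet's theorem gives a smooth periodic $G_i(\phi)\in SL_2(\mathbb R)$ such that the substitution $(\xi_i,p_i)^\top=G_i(\phi)\zeta_i$ turns (2.2) into the flow of $\frac12\varrho_i|\zeta_i|^2$.

Under these substitutions, the one-form $\frac12(p\cdot d\xi-\xi\cdot dp)$ becomes the same form in $\zeta$ minus $\mathsf q(\phi,\zeta)\,d\phi$, where $\mathsf q$ is quadratic in $\zeta$. So the map is canonical once $I$ is replaced by $I+\mathsf q$. Regarding $\phi$ as time, the transformed Hamiltonian of Hill's equations is $h_2+\mathsf q$. It therefore equals $\frac12\sum_i\varrho_i|\zeta_i|^2$.

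Expanding $h_0(I+\mathsf q)$ and $\Omega(I+\mathsf q)$ gives the stated form of $h$. The last two changes do not affect $(\phi,I)$ on $\{\zeta=0\}$. ∎

*Proof of Lemma 2.11.* We construct $\tilde I$ and $\tilde J$ as formal series and then truncate them. Steps 1 and 2 are a Birkhoff normal form for the conservative part. Tracking how far each order reaches along a chain is an idea used for rotors in [CEW17]. Steps 3 and 4 treat the friction and the noise.

**Step 1: formal series.** Let $\mathcal R$ be the algebra of formal power series in $(\sigma,\zeta)$ whose coefficients are smooth functions of $(\phi,I,Y)$. Give each coordinate of $\zeta$ weight $1$, and give $\sigma$ weight $3$. Let $\mathcal R_m$ be the set of series whose terms all have weight at least $m$. Then $\{\mathcal R_l,\mathcal R_m\}\subset\mathcal R_{l+m-2}$. By (2.6) and Lemma 2.10,

$$\hat H\in H_0+\mathcal R_3,\qquad H_0=h_0(I)+\tfrac12\Omega(I)\sum_i\varrho_i|\zeta_i|^2+\tfrac12|Y|^2 .$$

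The functions $I$ and $\frac12|\zeta_i|^2$ generate a torus action, which translates $\phi$ and rotates each $\zeta_i$. Let $\Pi$ be the average over this action, and call $G$ *invariant* if $\Pi G=G$. For $F\in\{I,J\}$, the bracket $\{F,G\}$ is a derivative of $G$ along the action. Hence

$$\Pi\{F,G\}=0\ \text{ for all }G,\qquad\{F,G\}=0\ \text{ for invariant }G.\tag{C.1}$$

Let $\mathcal D=\Omega(I)\big(\partial_\phi+\sum_i\varrho_i\{\cdot,\frac12|\zeta_i|^2\}\big)$. The $Y$-part of the bracket carries the factor $\epsilon\in\mathcal R_3$. Therefore

$$\{G,N\}-\mathcal DG\in\mathcal R_{m+1}\qquad\text{for }G\in\mathcal R_m,\ N\in H_0+\mathcal R_3.\tag{C.2}$$

Regard each $\zeta_i$ as a complex number. Then $\mathcal D$ multiplies $e^{il\phi}\zeta^a\bar\zeta^b$ by $i\Omega(I)(l\pm\varrho\cdot(a-b))$. By Condition A2, this vanishes only when $l=0$ and $a=b$. For fixed $a,b$, its nonzero values are bounded away from zero as $l$ varies. Thus $\mathcal D$ is invertible on $\ker\Pi$. Its inverse preserves weights, and commutes with each $\partial_j$ and with multiplication by $\sigma$.

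**Step 2: the conservative part.** Call $G$ *local* if $\partial_jG$ is divisible by $\epsilon^{j-1}$ for $2\le j\le n$. By (2.6), $\hat H-\frac12|Y|^2$ is local. Locality is preserved by brackets, by $\Pi$ and $\mathcal D^{-1}$, and by taking the part of a given weight.

Locality is also preserved by

$$G\mapsto\{G,\tfrac12|Y|^2\}=\epsilon\sum_{i=2}^{n-1}(Y_{i+1}\cdot\partial_iG-Y_i\cdot\partial_{i+1}G).$$

Indeed, applying $\partial_j$ to the right side produces terms containing derivatives of $\partial_jG$, together with $\epsilon\partial_{j-1}G$ if $j\ge3$ and $-\epsilon\partial_{j+1}G$ if $j<n$. Each is divisible by $\epsilon^{j-1}$.

For $\chi\in\mathcal R_3$, the derivation $\{\cdot,\chi\}$ raises weights. Its exponential $T_\chi$ is therefore well defined. It preserves products and brackets, and it commutes with multiplication by $\sigma$. We claim that there is a local $\chi\in\mathcal R_3$ such that $T_\chi\hat H$ is invariant.

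Start from $\chi=0$ and $m=3$. Suppose that $\chi$ is local and that the terms of $T_\chi\hat H$ of weight less than $m$ are invariant. Its part $G_m$ of weight $m$ is local, and so is $\chi_m=\mathcal D^{-1}(G_m-\Pi G_m)$. By (C.2),

$$T_{\chi+\chi_m}\hat H\in T_\chi\hat H-\mathcal D\chi_m+\mathcal R_{m+1}.$$

The new part of weight $m$ is $\Pi G_m$, and induction proves the claim. Write $T=T_\chi$ and $N=T\hat H$. Then $N\in H_0+\mathcal R_3$.

**Step 3: the transformed generator.** The derivative $\partial_n$ satisfies the Leibniz rule for the bracket. Differentiating $T_{s\chi}\partial_nT_{s\chi}^{-1}$ in $s$ therefore gives

$$T\partial_nT^{-1}=\partial_n+\tau\mathsf C,\qquad\mathsf C=\{\cdot,\beta\},\qquad\tau\beta=-\int_0^1T_{s\chi}\,\partial_n\chi\,ds .$$

Here $\beta\in\mathcal R^d$, because locality makes $\partial_n\chi$ divisible by $\tau=\epsilon^{n-1}$. In particular, $T(\partial_n\hat H)=\partial_nN+\tau\mathsf CN$. Define

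$$\mathsf A=\sigma^q\partial_n-(\partial_nN),\qquad\mathsf B=\sigma^q\mathsf C-(\mathsf CN),$$

where the terms in parentheses act by multiplication. By (2.7),

$$T\mathcal MT^{-1}=\{\cdot,N\}+\epsilon(\mathsf A+\tau\mathsf B)\cdot(\partial_n+\tau\mathsf C)=\mathcal M_0+\epsilon\tau\mathcal M_1,$$

where

$$\mathcal M_0=\{\cdot,N\}+\epsilon\,\mathsf A\cdot\partial_n,\qquad\mathcal M_1=\mathsf B\cdot\partial_n+\mathsf A\cdot\mathsf C+\tau\,\mathsf B\cdot\mathsf C .$$

Since $N$ is invariant, $\mathsf A$ and $\mathcal M_0$ commute with $\Pi$. By (C.2), $\mathcal M_0-\mathcal D$ raises weights. A Neumann series therefore inverts $\mathcal M_0$ on $\ker\Pi$.

**Step 4: a second averaging.** Let $F\in\{I,J\}$. Since $\partial_nF=0$, (C.1) gives

$$\mathcal M_0F=0,\qquad\Pi\mathcal M_1F=\tau\,\Pi(\mathsf B\cdot\mathsf CF).$$

Define

$$G_F=\mathcal M_0^{-1}(\mathcal M_1F-\Pi\mathcal M_1F),\qquad\tilde F=T^{-1}(F-\epsilon\tau G_F).$$

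Then

$$T\mathcal M\tilde F=\epsilon\tau^2\big(\Pi(\mathsf B\cdot\mathsf CF)-\epsilon\mathcal M_1G_F\big),\qquad 
T\partial_n\tilde F=(\partial_n+\tau\mathsf C)(F-\epsilon\tau G_F)\in\tau\mathcal R^d .$$

For $F=J$ we gain two more units of weight. The components of $\mathsf CJ$ lie in $\mathcal R_1$, and $\mathsf B$ preserves $\mathcal R_1$. Terms of weight one are linear in $\zeta$ and have average zero, so $\Pi\mathcal R_1\subset\mathcal R_2$. Also $\epsilon\mathcal R\subset\mathcal R_3$. Since $T^{-1}$ differs from the identity by a map that raises weights, we obtain

$$\tilde I-I\in\mathcal R_1,\quad\tilde J-J\in\mathcal R_3,\quad\partial_n\tilde I,\ \partial_n\tilde J\in\tau\mathcal R^d,\quad\mathcal M\tilde I\in\epsilon\tau^2\mathcal R,\quad\mathcal M\tilde J\in\epsilon\tau^2\mathcal R_2.\tag{C.3}$$

**Step 5: truncation.** The weights of $\tau$ and $\epsilon\tau^2$ are $3k(n-1)$ and $3k(2n-1)$. Delete from $\tilde I$ and $\tilde J$ all terms of weight greater than $3k(2n-1)+2$. What remains are smooth functions. The operators $\mathcal M$ and $\partial_n$ do not lower weights, so the lower bounds on weights implied by (C.3) still hold. They now apply to Taylor series in $(\sigma,\zeta)$ of smooth functions.

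On $\mathcal G$ we have $\sigma=r^3$ and $|\zeta|\le3r$, while $(\phi,I,Y)$ stays in a compact set that does not depend on $\ell$. By Taylor's theorem, a smooth function whose series lies in $\mathcal R_m$ is $O(r^m)$ there. The five bounds follow, because $\mathcal L=\gamma\epsilon^{-1}\mathcal M$ and $\nabla_n=\sigma^{q/2}\partial_n$. ∎
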